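# A note on the least size of grids with the Chebyshev norming constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

For integers $m,n\ge2$, the Chebyshev grid with $mn+1$ nodes per axis is norming for polynomials of total degree $n$ on the hypercube, with constant $1/\cos(\pi/(2m))$. We prove that every product grid with this property has more than $m(n-5\log n-12)$ nodes on each axis. On the interval, for large $n$, the number of nodes that can be saved has exact order $m\log n$, uniformly in $m$. It equals $(4/\pi^2)\,m\log n+\mathcal O(m)$ when $m\ge\sqrt n$. In this last range the logarithmic saving is impossible for product grids in dimension $d\ge2$: the $d$-th root of their cardinality is at least $mn-\mathcal O(m)$.

2020 AMS subject classification: 41A17, 41A44, 65K05, 90C26.

Keywords: polynomial meshes, Ehlich–Zeller inequality, Chebyshev grids, polynomial optimization, lower bounds.

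## 1 Introduction

This note asks how many nodes of a Chebyshev grid can be saved, by placing the others freely, without weakening its guarantee for polynomial optimization.

We write $K=[-1,1]^d$, $\mathbb P_n^d$ for the real polynomials of total degree at most $n$, and $\|\cdot\|_X$ for the sup-norm on $X$. Throughout, $m,n\ge2$ are integers and
$$h=\frac{\pi}{2m}.$$
Logarithms are natural. The positive constants $c,C$ and those implied by $\mathcal O$ are absolute, and "large" means larger than a suitable absolute constant.

**Definition 1** *A finite set $X\subset K$ is an $(n,m)$-mesh if*
$$\|p\|_K\le\frac1{\cos h}\,\|p\|_X\qquad\forall p\in\mathbb P_n^d. \tag{1}$$
*For $d=1$, the least cardinality of an $(n,m)$-mesh is denoted by $N(n,m)$.*

Ehlich and Zeller [5] proved that the zeros of the Chebyshev polynomial $T_{mn}$ satisfy (1), so $N(n,m)\le mn$. Piazzon and Vianello [9] used the Dubiner distance to obtain (1), in every dimension, for the grid $X_{mn}=\{\cos(j\pi/(mn)):0\le j\le mn\}^d$. They deduced error bounds for optimization on this grid.

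Less is known in the opposite direction. The best sets of $n+1$ nodes on an interval were characterized by Kilgore [7] and by de Boor and Pinkus [3]. Prescribed node distributions are treated in [1, 10], sampling of band-limited functions near the critical density in [8], and exponential growth in $d$ in [2]. We know of no published result giving even the leading term of $N(n,m)$ for fixed $m$.

We prove that, for all $m,n\ge2$,
$$m(n-5\log n-12)<N(n,m)\le mn-\frac2\pi\cot\Big(\frac\pi{2m}\Big)\log n+Cm \tag{2}$$
(Propositions 3 and 4). Since $\cot h\ge m/2$, the saving $mn-N(n,m)$ has exact order $m\log n$ for large $n$. The lower bound applies to each factor of a product mesh in any dimension. We also prove (Proposition 5)
$$N(n,m)=mn-\frac4{\pi^2}\,m\log n+\mathcal O\Big(m+\frac nm\Big), \tag{3}$$
whereas every $(n,m)$-mesh $X=Z_1\times\dots\times Z_d$ with $d\ge2$ satisfies (Proposition 6)
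$$\mathrm{card}(X)^{1/d}\ge mn-C\Big(m+\frac nm\Big). \tag{4}$$
For $m\ge\sqrt n$ the error terms in (3) and (4) are $\mathcal O(m)$, so one variable and several variables behave differently.

The link with optimization is the following.

**Proposition 1** *For a finite nonempty set $X\subset K$, the following properties are equivalent, and they imply (1).*

*(i) $\max_Xp\ge\cos h$ whenever $p\in\mathbb P_n^d$ and $\max_Kp=\|p\|_K=1$.*

*(ii) $\max_Kp-\max_Xp\le\sin^2(h/2)\,(\max_Kp-\min_Kp)$ for every $p\in\mathbb P_n^d$.*

**Proof.** Recall that $1-\cos h=2\sin^2(h/2)$. To get (ii) from (i), map the range of a nonconstant $p$ affinely onto $[-1,1]$. Conversely, the range of a polynomial as in (i) has length at most 2. Finally, (1) follows by applying (i) to one of $\pm p/\|p\|_K$. $\square$

**Remark 1** The proof in [9] establishes (i) for $X_{mn}$, and the meshes constructed below satisfy (i) as well. Hence (2)–(4) remain true if the optimization guarantee (ii) replaces (1) in Definition 1.

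## 2 A lower bound for arbitrary nodes

If $\Omega=T_m\circ t$, then $|t|\le\cos h$ at the zeros of $\Omega$. We show that any polynomial $\Omega$ of degree $mn$ with simple real zeros admits a substitute for $t$.

Let $E\subset\mathbb R$ be a finite union of nondegenerate compact intervals, and let $\xi\notin E$ have points of $E$ on both sides. Put
$$M(E,\xi)=\max\{p(\xi):p\in\mathbb P_n^1,\ \|p\|_E\le1\}.$$
For every set $Y\subset E$ of $n+1$ points, with Lagrange basis $\{\ell_y\}$, we have
$$M(E,\xi)\le\sum_{y\in Y}|\ell_y(\xi)|. \tag{5}$$
By the canonical representation of linear functionals [11], equality holds for some $Y$. Fix such a $Y$ and a maximizer $p$. Then $p(y)=\mathrm{sgn}\,\ell_y(\xi)$ on $Y$, and $p'(y)=0$ if $y\in Y$ is interior to $E$.

**Lemma 1** *For every interior point $\tau$ of $E$,*
$$R(\tau):=\frac{p'(\xi)}{\xi-\tau}-\sum_{y\in Y\cap\partial E}\ell_y(\xi)\,\frac{p'(y)}{y-\tau}\le0 .$$

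**Proof.** If $Y$ lay on one side of $\xi$, then $p$ would alternate on $Y$ and have all its zeros in the convex hull of $Y$. It would then exceed 1 at the points of $E$ beyond $\xi$. So $Y$ has points on both sides of $\xi$. The polynomial $p$ equals 1 at the two neighbours of $\xi$ in $Y$ and alternates from there outwards, which gives $n-1$ sign changes on $Y$.

If $\tau\in Y$, then $p'(x)/(x-\tau)$ is a polynomial. Interpolating it on $Y$ gives $R(\tau)=\ell_\tau(\xi)p''(\tau)$. This is nonpositive, because $|p|$ has a local maximum at $\tau$.

If $\tau\notin Y$, then $R(\tau)$ is the interpolation error of $p'(x)/(x-\tau)$ at $\xi$, namely
$$R(\tau)=\frac{p'(\tau)\,Q(\xi)}{(\xi-\tau)\,Q(\tau)},\qquad Q(x)=\prod_{y\in Y}(x-y).$$
By symmetry let $\tau>\xi$, and let $r$ be the number of points of $Y$ in $(\xi,\tau)$. Suppose that $R(\tau)>0$, that is, $(-1)^{r-1}p'(\tau)>0$. Then $|p(\tau)|<1$, so $P=p-p(\tau)$ has the signs of $p$ on $Y$ and a simple zero at $\tau$.

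If $r=0$, then $P$ changes sign at least twice between the two neighbours of $\xi$. If $r\ge1$, then $P$ has sign $(-1)^{r-1}$ at the last point of $Y$ before $\tau$, the opposite sign just before $\tau$, and sign $(-1)^{r-1}$ just after $\tau$. In both cases $P$ has at least $n+1$ sign changes, which is impossible. $\square$

**Proposition 2** *Let $\Omega$ be a real polynomial of degree $D=mn$ with zeros $z_1<\dots<z_D$ and critical points $\xi_j\in(z_j,z_{j+1})$. Assume that $c_j=|\Omega(\xi_j)|\le1$ for all $j$. Then for each $1\le k\le n-1$ there is $p\in\mathbb P_n^1$ with*
$$\max_j|p(z_j)|\le\cos h,\qquad p(\xi_{km})\ge\cos\Big(\frac1m\arccos c_{km}\Big). \tag{6}$$

**Proof.** After an increasing affine substitution and a change of sign, $\Omega$ is monic and its zeros sum to 0. In any degree $D\ge2$, such polynomials with simple real zeros are parametrized diffeomorphically by $(c_1,\dots,c_{D-1})\in(0,\infty)^{D-1}$.

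This is essentially a theorem of Davis [4], and we recall the reason. A variation $\dot\Omega$ has degree at most $D-2$, so it is determined by the variations $\dot\Omega(\xi_j)$ of the critical values. The map is therefore a local diffeomorphism. It is proper, because $\max_jc_j\ge2((z_D-z_1)/4)^D$ and because merging bounded zeros send some $c_j$ to 0. Its domain is connected and its target is simply connected, so it is bijective.

For $0\le s\le1$, let $\Omega_s$ have parameters $c_j+s(1-c_j)$ if $m\nmid j$, and $c_j$ if $m\mid j$. Using its zeros and critical points, set
$$E_s=\bigcup_{l=1}^n[z_{(l-1)m+1},z_{lm}],\qquad \xi=\xi_{km},\qquad M(s)=M(E_s,\xi).$$
We claim that the continuous function $M(s)$ is nonincreasing.

Comparing values at the critical points gives $\dot\Omega_s=-v\,\Omega_s'$, where
$$v(x)=\sum_{m\nmid j}\frac{w_j}{x-\xi_j},\qquad w_j=\frac{1-c_j}{|\Omega_s''(\xi_j)|}\ge0 .$$
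Hence $\dot z_i=v(z_i)$ and $\dot\xi=v(\xi)$. All the poles of $v$ are interior to $E_s$.

Fix $s$, and take $Y$ and $p$ as in Lemma 1. As $s$ increases slightly, move the points of $Y\cap\partial E_s$ with the corresponding zeros, and leave the other points of $Y$ fixed. The right side of (5) remains an upper bound for $M$, and it is the value at $\xi$ of an interpolant with constant data $\pm1$. The variation of this interpolant at $y$ is $-p'(y)\dot y$. So the upper right Dini derivative of $M$ is at most
$$p'(\xi)v(\xi)-\sum_{y\in Y\cap\partial E_s}\ell_y(\xi)p'(y)v(y)=\sum_{m\nmid j}w_jR(\xi_j)\le0 ,$$
which proves the claim.

Now let $t$ have degree $n$, simple real zeros, and critical values of moduli
$$\cos\Big(\frac1m\arccos c_{lm}\Big)\in(\cos h,1],\qquad 1\le l\le n-1.$$
Each of its $n$ monotone branches covers $[-\cos h,\cos h]$, the convex hull of the zeros of $T_m$. Thus $T_m\circ t$ has $D$ simple real zeros and the same parameters as $\Omega_1$. After an increasing affine substitution in $t$, we have $\Omega_1=\pm T_m\circ t$. Consequently $|t|\le\cos h$ on $E_1$, and
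$$M(0)\ge M(1)\ge\frac{\cos(\frac1m\arccos c_{km})}{\cos h}.\qquad\square$$

To use (6) with $c_{km}=1$, the number of zeros to the left of a highest peak of $|\Omega|$ must be a multiple of $m$. This can be arranged by adding $\mathcal O(m\log n)$ zeros.

**Lemma 2** *Let $X\subset[-1,1]$ and*
$$S:=mn-\mathrm{card}(X)\ge(4m+2)\log(2n)+6m+1 .$$
*There are a polynomial $\Omega$ of degree $mn$, vanishing on $X$ and with all its zeros in $[-1,1]$, and a maximum point $x_0$ of $|\Omega|$ on $[-1,1]$, with the following property. Counted with multiplicity, exactly $km$ zeros lie to the left of $x_0$, for some $1\le k\le n-1$.*

**Proof.** For integers $m\le a\le S-m$, put
$$\omega_a(x)=(1+x)^a(1-x)^{S-a}\prod_{y\in X}(x-y),\qquad M_a=\|\omega_a\|_{[-1,1]} .$$
Then $\omega_{a+j}=\omega_ar^j$, where $r(x)=(1+x)/(1-x)$. Choose $a$ maximizing
$$\log M_a-\frac{(a-S/2)^2}{2m+1},$$
and let $|\omega_a|$ attain $M_a$ at $x_0=\cos\theta_0$, with $0<\theta_0<\pi$.

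The entire function $\omega_a(\cos\theta)$ is bounded by $M_ae^{mn|\mathrm{Im}\,\theta|}$ and vanishes to order at least $2m$ at 0. Jensen's formula on the disc $|\theta-\theta_0|\le e\theta_0$ gives $2m\le(2/\pi)\,e\,mn\,\theta_0$, so $\theta_0>1/n$. Likewise $\pi-\theta_0>1/n$. Therefore $r_0=r(x_0)=\cot^2(\theta_0/2)$ satisfies $|\log r_0|\le2\log(2n)$.

Put $\sigma=(2a-S)/(2m+1)$. Whenever $m\le a+j\le S-m$, the choice of $a$ gives
$$j\log r_0\le\log\frac{M_{a+j}}{M_a}\le j\sigma+\frac{j^2}{2m+1}. \tag{7}$$
Taking $j=\pm1$ in the direction of $S/2$, we get $|2a-S|\le(4m+2)\log(2n)+1$. Hence $3m\le a\le S-3m$, and (7) holds for all $|j|\le2m$. In particular $|\sigma-\log r_0|\le1/(2m+1)$, and so on $(-1,1)$
$$|\omega_a|\,(r/r_0)^j\le M_a\exp\frac{j^2+|j|}{2m+1}\le M_ae^{|j|},\qquad|j|\le2m. \tag{8}$$

Choose an integer $q$, with $|q|\le m/2$, such that $q$ plus the number of zeros of $\omega_a$ to the left of $x_0$ is a multiple of $m$. Let $w=r/r_0$ if $q\ge0$ and $w=r_0/r$ otherwise. Define
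$$\Omega=\omega_a\cdot\Big(\frac{w(w-3)^2}4\Big)^{|q|}.$$
The new factor removes $3|q|$ zeros from one endpoint. It puts $2|q|$ of them at an interior point on the same side of $x_0$, and $|q|$ at the other endpoint. Thus $\Omega$ is a polynomial of degree $mn$ whose zeros are distributed as required.

Finally, $|\Omega(x_0)|=M_a$. Where $0\le w\le4$ we have $|\Omega|\le M_a$, because $w(w-3)^2-4=(w-1)^2(w-4)$. Where $w\ge4$ we have $(w-3)^2/w^3\le4/81$, that is, $w(w-3)^2/4\le(w/3)^4$. There (8), with $j=4q$, gives $|\Omega|\le M_a(e/3)^{4|q|}\le M_a$. $\square$

**Proposition 3** *If $Z_1\times\dots\times Z_d$ is an $(n,m)$-mesh, $d\ge1$, then $\mathrm{card}(Z_i)>m(n-5\log n-12)$ for every $i$.*

**Proof.** Each factor is a univariate $(n,m)$-mesh, so let $d=1$. Suppose that $\mathrm{card}(X)\le m(n-5\log n-12)$. Then $n>12$ and
$$m(n-2)-\mathrm{card}(X)\ge m(5\log n+10)\ge(4m+2)\log(2n)+6m+1 .$$
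Take $\Omega$, $x_0$ and $k$ from Lemma 2, with $n-2$ in place of $n$. Separate the multiple zeros slightly within $[-1,1]$, leaving one at each point of $X$, and normalize the sup-norm to 1. As the perturbation tends to zero, $c_{km}\to1$ and $\xi=\xi_{km}$ stays at distance at least some $\delta>0$ from $X$.

Multiply the polynomial of degree at most $n-2$ given by Proposition 2 by $1-(x-\xi)^2/4$. The product is at least $1-o(1)$ at $\xi$, and its modulus is at most $(1-\delta^2/4)\cos h$ on $X$. So (1) fails. $\square$

**Remark 2** Differentiation of the Lebesgue function with respect to the nodes is the basic tool of [3, 7]. The field $v$ has the form of a chordal Loewner field. Large values of the node polynomial are a classical source of lower bounds for Lebesgue constants; see [12] and its references. The bound on $\theta_0$ is a weak form of Lorentz's theorem on incomplete polynomials.

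## 3 Smaller meshes on the interval

We pass to angular variables. Let $\mathbb T_n^d$ be the space of functions $p(\cos\theta_1,\dots,\cos\theta_d)$ with $p\in\mathbb P_n^d$, and identify nodes with their angles in $[0,\pi]^d$.

The Ehlich–Zeller inequality follows from M. Riesz's lemma: if $f\in\mathbb T_n^1$ and $|f|\le1=f(\alpha)$, then $f(\alpha+u)\ge\cos nu$ for $|u|\le\pi/n$. Since $f$ is even, this can be improved. The gain will be measured by
$$L(\theta)=n\sin\theta,\qquad\eta(\theta)=\frac{|\sin n\theta|}{n\sin\theta}.$$

We first collect three elementary tools. Let $L\le n$ be large, and let $\alpha\in(0,\pi)$ satisfy $n\sin\alpha\ge L$. Call a function *negligible* if its derivatives of order $j=0,1,2$ are $\mathcal O(n^jL^{-3})$.

*Truncation.* Put $\kappa=L^{1/4}/n$. For $B=\sum_{k\ge0}\hat B_kz^k$, the norm $\|B\|_*=\sum|\hat B_k|e^{\kappa k}$ is submultiplicative and rotation invariant. For real $a$ with $|a|\le e^{-2\kappa}$, the Blaschke factor $b_a(z)=(z-a)/(1-az)$ satisfies
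$$\|b_a\|_*\le1+\frac{(1-a^2)e^\kappa}{1-\sqrt{|a|}}\le1+4e^\kappa .$$
If $B$ has real coefficients and $\|B\|_*=\mathcal O(1)$, then
$$g_B(\theta)=\sum_{k\le n/2}\hat B_k\cos((n-k)\theta) \tag{9}$$
differs negligibly from $\mathrm{Re}\,(e^{-in\theta}B(e^{i\theta}))$. Indeed, $(k/n)^je^{-\kappa k}=\mathcal O(L^{-3})$ for $k>n/2$ and $j\le2$.

*Correction of a derivative.* Since $n\sin\alpha$ is large, some integer $k\in[n/2,n]$ has $|\sin k\alpha|\ge1/2$. The function
$$H_\alpha(\theta)=\frac{n(\cos k\alpha-\cos k\theta)}{k\sin k\alpha}$$
belongs to $\mathbb T_n^1$ and satisfies $|H_\alpha|\le8$, $H_\alpha(\alpha)=0$ and $H_\alpha'(\alpha)=n$.

*A single peak.* Let $V(u)=\big(\sin(ku/2)/(k\sin(u/2))\big)^2$ be the normalized Fejér kernel with $k=\lceil n/2\rceil$. Then $F_\alpha(\theta)=1-(1-V(\theta-\alpha))(1-V(\theta+\alpha))$ belongs to $\mathbb T_n^1$, and
$$F_\alpha(\alpha)=1,\qquad0\le F_\alpha(\theta)\le1-c\min\{1,n^2(\theta-\alpha)^2\}\quad\text{on }[0,\pi]. \tag{10}$$

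The next lemma provides approximate Zolotarev polynomials. Building them from Blaschke factors is classical, as in the Carathéodory–Fejér method [6].

**Lemma 3** *Let $L=L(\alpha)$ be large. There are $g\in\mathbb T_n^1$ and $\nu\in[n(1-2/L),n]$ such that $|g|\le1+\mathcal O(L^{-3})$ and*
$$g(\alpha+u)=\cos\nu u+\mathcal O(L^{-2}n^2u^2),\qquad|u|\le1/n. \tag{11}$$
*If $|\sin n\alpha|\ge L^{-1/2}$, then $\nu=n(1-\eta(\alpha))$. In this case there are also $n$ points $\dots<\theta_{-1}<\theta_0=\alpha<\theta_1<\cdots$ of $[0,\pi]$, including both endpoints and at least $\pi/n$ apart, with $g(\theta_k)=(-1)^k+\mathcal O(L^{-3})$.*

**Proof.** Let $r=1$ if $|\sin n\alpha|\ge L^{-1/2}$, and $r=2$ otherwise. In either case there is $\phi_0\in(0,\pi)$ with $r\phi_0\equiv n\alpha\pmod\pi$ and $\sin\phi_0\ge L^{-1/2}$.

For $-1<a<1$ write $b_a(e^{i\theta})=e^{i\phi(\theta)}$, with $\phi$ continuous and $\phi(0)=0$. Then
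$$\tan\frac\phi2=\frac{1+a}{1-a}\tan\frac\theta2,\qquad\phi'=\frac{\sin\phi}{\sin\theta},\qquad|\phi''|\le\frac2{\sin^2\theta}.$$
Choose $a$ so that $\phi(\alpha)=\phi_0$. Since $\tan(x/2)+\cot(x/2)=2/\sin x$, we have
$$0<\phi'\le\frac{1+|a|}{1-|a|}\le\frac4{\sin\phi_0\sin\alpha}\le\frac{4n}{\sqrt L}.$$
In particular $|a|\le e^{-\sqrt L/(2n)}\le e^{-2\kappa}$.

Put $\Theta(\theta)=n(\theta-\alpha)-r(\phi(\theta)-\phi_0)$. For one of the two choices $B=\pm b_a^r$, the difference $g_B-\cos\Theta$ is negligible. Adding multiples of $1$ and $H_\alpha$, with coefficients $\mathcal O(L^{-3})$, we obtain $g\in\mathbb T_n^1$ such that $g-\cos\Theta$ is negligible and has a double zero at $\alpha$.

Let $\nu=\Theta'(\alpha)=n(1-r\sin\phi_0/L)$. Then $\Theta(\alpha+u)=\nu u+\mathcal O(L^{-2}n^2u^2)$ for $|u|\le1/n$, and (11) follows.

If $r=1$, then $0<\Theta'\le n$, $\Theta(0)\in\pi\mathbb Z$ and $\Theta(\pi)-\Theta(0)=(n-1)\pi$. The points defined by $\Theta(\theta_k)=k\pi$ have the stated properties. $\square$

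Fix a large absolute constant $A$. Define
$$\beta(\theta)=\max\{0,\ \eta(\theta)-A\,L(\theta)^{-3/2}\},\qquad\rho(\theta)=\frac hn\,(1+\beta(\theta)),$$
with $\beta=0$ outside $(0,\pi)$.

**Lemma 4** *Let $f\in\mathbb T_n^1$, $\alpha\in[0,\pi]$ and $|f|\le1=f(\alpha)$. Then $f(\alpha+u)\ge\cos h$ for $|u|\le\rho(\alpha)$.*

**Proof.** If $\beta(\alpha)=0$, this is Riesz's lemma. Otherwise $|\sin n\alpha|>AL^{-1/2}$, where $L=L(\alpha)$. Hence $L>A^2$, and all of Lemma 3 applies.

Set $G=g+L^{-2}(g-F_\alpha)$. Then $G(\alpha)=1$ and $G'(\alpha)=0$. By (10),
$$(-1)^kG(\theta_k)\ge1+cL^{-2}-\mathcal O(L^{-3})>1,\qquad k\ne0 .$$
Write $f-G=(\cos\theta-\cos\alpha)^2P(\cos\theta)$, with $\deg P\le n-2$. The function $P(\cos\theta)$ is positive at $\theta_{\pm1}$ and changes sign $n-3$ times on the points $\theta_k$, $k\ne0$. It cannot be negative in $(\theta_{-1},\theta_1)$, since this would add two sign changes.

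So for $|u|\le1/n$, by (11) and $F_\alpha\le1$,
$$f(\alpha+u)\ge G(\alpha+u)\ge\cos\nu u-\mathcal O(L^{-2}n^2u^2)\ge\cos\big((1-\eta(\alpha)+CL^{-2})\,nu\big).$$
To finish, note that $\rho(\alpha)\le1/n$, and that $(1-\eta+CL^{-2})(1+\eta-AL^{-3/2})\le1$ when $A\ge C$. $\square$

**Proposition 4** *For all $m,n\ge2$ there is a set $X\subset[-1,1]$ with property (i) of Proposition 1 and*
$$\mathrm{card}(X)\le mn-\frac2\pi\cot h\,\log n+Cm .$$

**Proof.** Almost everywhere on $\{\beta>0\}$ we have $|\beta'|\le4n/L\le4n/A^2$. Hence $\theta\mapsto\theta\pm\rho(\theta)$ are increasing bijections of $\mathbb R$. Starting from $t_0=0$, define midpoints $\mu_j$ and nodes $t_j$ by
$$\mu_j-\rho(\mu_j)=t_{j-1},\qquad t_j=\mu_j+\rho(\mu_j).$$
Let $J$ be the first index with $t_J\ge\pi$, and let $X$ have the angles $t_0,\dots,t_{J-1},\pi$. By monotonicity, every $\alpha\in[0,\pi]$ is within $\rho(\alpha)$ of a node. Lemma 4 gives property (i).

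The inequality $t_{J-1}<\pi$ reads
$$J-1<mn-\sum_{j<J}\beta(\mu_j). \tag{12}$$
This suffices for bounded $n$, so let $n$ be large. Split the indices into blocks of $m$ consecutive ones. Consider a block starting at $j$ such that $L(\theta)$ is large on $[\mu_j,\mu_{j+m}]\subset(0,\pi)$, and put $L=L(\mu_j)$. Since $\beta(\theta)\le1/L(\theta)$, for $0\le i\le m$ we have
$$n\mu_{j+i}=n\mu_j+\frac{i\pi}m+\mathcal O(1/L),\qquad L(\mu_{j+i})=L+\mathcal O(1).$$
The function $\sum_{i=0}^{m-1}|\sin(x+i\pi/m)|$ has period $2h$, and on $[0,2h]$ it equals $\cos(x-h)/\sin h\ge\cot h$. Therefore
$$\sum_{i=0}^{m-1}\beta(\mu_{j+i})\ge\frac{\cot h}L-\mathcal O\Big(\frac m{L^{3/2}}\Big)\ge\frac n\pi\int_{\mu_j}^{\mu_{j+m}}\Big(\frac{\cot h}{L(\theta)}-\frac{Cm}{L(\theta)^{3/2}}\Big)d\theta .$$
These blocks cover $[0,\pi]$ except for two end intervals of length comparable to $1/n$. On their union, $\int n/L=2\log n+\mathcal O(1)$ and $\int nL^{-3/2}=\mathcal O(1)$. So the sum in (12) is at least $(2/\pi)\cot h\,\log n-\mathcal O(m)$. $\square$

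## 4 Sharp bounds for fine grids

When $m$ is large, a polynomial with a narrow peak forces a node near that peak. Below, $|u|$ is the Euclidean norm.

**Lemma 5** *Let $d\le2$, let $m$ and $L$ be large, and let $\alpha\in[0,\pi]^d$ satisfy $n\sin\alpha_i\ge L$ for each $i$. Suppose that $g\in\mathbb T_n^d$ and $\lambda\in[1/2,1]$ satisfy $|g|\le1+\mathcal O(L^{-3/2})$ and*
$$1-g(\alpha+u)=\frac\lambda2\,n^2|u|^2\big(1+\mathcal O(L^{-3/2}+n^2|u|^2)\big),\qquad|u|\le1/n. \tag{13}$$
*Then every $(n,m)$-mesh has a node $\alpha+u$ with $\lambda n^2|u|^2\le h^2\big(1+\mathcal O(h^2+L^{-3/2})\big)$.*

**Proof.** Fix an absolute $s_0\in(0,1)$ such that the $\mathcal O$-term in (13) has modulus at most $1/2$ for $n|u|\le s_0$. Let $F$ be the mean of the functions $F_{\alpha_i}(\theta_i)$. Put
$$G=(1-\delta)g+\delta F,\qquad\delta=C(h^2+L^{-3/2})\le\tfrac12 .$$
By (10), a suitable choice of $C$ gives $|G(\alpha+u)|<1-h^2/2\le\cos h$ at all points of $[0,\pi]^d$ with $n|u|\ge s_0$.

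As $G(\alpha)=1$, some node has $|G|\ge\cos h$. At this node $n|u|<s_0$, so $G>0$ and $(1-\delta)(1-g)\le1-G\le h^2/2$. Now (13) gives first $n|u|=\mathcal O(h)$, and then the assertion. $\square$

**Proposition 5** *Formula (3) holds for all $m,n\ge2$.*

**Proof.** The upper bound follows from Proposition 4 and $\cot h\ge1/h-h$. For the lower bound we may assume that $m$ is large, since otherwise the error term absorbs $mn$.

The angles of a mesh $X$ cut $[0,\pi]$ into at most $\mathrm{card}(X)+1$ gaps. Let $I$ be a gap with midpoint $\alpha$ and length $2h\ell/n$. If $L=L(\alpha)$ is not large, then $I$ lies within $\mathcal O(1/n)$ of an endpoint. Otherwise Lemmas 3 and 5, with $\lambda=(\nu/n)^2$, give
$$\ell\,\nu/n\le1+\mathcal O(h^2+L^{-3/2}).$$
In particular $\ell\le2$. So on $I$ the functions $|\sin n\theta|$ and $L(\theta)$ are within $2h$ of their values at $\alpha$. The two cases of Lemma 3 then yield
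$$1\ge\frac{mn}\pi\int_I\Big(1-\eta(\theta)-C\Big(h^2+L(\theta)^{-3/2}+\frac{h+\mathbf 1_W(\theta)}{L(\theta)}\Big)\Big)d\theta ,$$
where $W=\{\theta:|\sin n\theta|\le2L(\theta)^{-1/2}+2h\}$.

On the $k$-th interval of length $\pi/n$ from the nearer endpoint, $k\ge2$, the function $L$ is comparable to $k$, and $W$ occupies a fraction $\mathcal O(k^{-1/2}+h)$. Summing over the gaps, we obtain
$$\mathrm{card}(X)\ge mn-\frac m\pi\int_0^\pi\frac{|\sin n\theta|}{\sin\theta}\,d\theta-\mathcal O\Big(\frac nm+m+\log n\Big).$$
The integral is $(4/\pi)\log n+\mathcal O(1)$, as for the Fourier Lebesgue constants, and $\log n\le m+n/m$. $\square$

In two variables there are peaks whose curvature is extremal up to a relative error $\mathcal O(L^{-3/2})$, in place of $\mathcal O(1/L)$. This is what removes the logarithm. For $\alpha\in[0,\pi]^2$, let $\Sigma$ be the list of the sixteen angles $\pm t$, $\pi\pm t$, where $t$ runs over $\alpha_1,\alpha_2,\alpha_1+\alpha_2,\alpha_1-\alpha_2$. Put
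$$L_2(\alpha)=n\min_{t\in\Sigma}|\sin t| .$$

**Lemma 6** *If $L=L_2(\alpha)$ is large, some $g\in\mathbb T_n^2$ satisfies the hypotheses on $g$ in Lemma 5, with $\lambda=1/2$.*

**Proof.** We build a polynomial concentrated along two crossing lines and add its reflections. To keep the sum bounded, we first lower it where the reflected lines meet.

*Step 1: a damped cosine.* Let $a=(1-\kappa)/(1+\kappa)\le e^{-2\kappa}$, and set
$$B_t(z)=\frac{1-b_a(e^{-it}z)}2,\qquad B=\prod_{t\in\Sigma}\frac{B_t}{B_t(1)}.$$
A direct computation gives
$$B_t(e^{iu})=\frac1{1+i\kappa\cot((u-t)/2)}. \tag{14}$$
Thus $|B_t|\le1$ on the unit circle and $|B_t(1)|^{-2}\le1+4L^{-3/2}$. Moreover $\|B\|_*=\mathcal O(1)$, and $B$ has real coefficients because $\Sigma=-\Sigma$ modulo $2\pi$.

Put $\epsilon=L^{1/8}/n$, so that $\epsilon/\kappa$ is small. By (14), the truncation (9) satisfies
$$|g_B|\le1+\mathcal O(L^{-3/2}),\qquad|g_B(u)|\le\tfrac14\ \text{ if }\ \mathrm{dist}(u,\Sigma+2\pi\mathbb Z)\le2\epsilon. \tag{15}$$
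For $|u|\le1/n$, (14) also shows that the derivatives of order $j\le2$ of $B(e^{iu})-1$ are $\mathcal O(n^jL^{-3/2})$. Hence $g_B(0)=1+\mathcal O(L^{-3})$ and, $g_B$ being even,
$$g_B(0)-g_B(u)=\tfrac12n^2u^2\big(1+\mathcal O(L^{-3/2}+n^2u^2)\big). \tag{16}$$

*Step 2: averaging.* Fix a smooth probability density $\chi$, supported in $(1/3,2/3)$, with mean $1/2$. For $u\in\mathbb R^2$ define
$$\Phi(u)=\int\chi(w)\,g_B(\psi(w))\,dw,\qquad\psi(w)=\arccos\big(w\cos u_1+(1-w)\cos u_2\big).$$
Then $\Phi\in\mathbb T_n^2$. For $|u|\le1/n$ we have $\psi\le|u|$ and $\int\chi\psi^2=\frac12|u|^2(1+\mathcal O(|u|^2))$. So by (16),
$$\Phi(0)-\Phi(u)=\tfrac14n^2|u|^2\big(1+\mathcal O(L^{-3/2}+n^2|u|^2)\big). \tag{17}$$

Let $\Delta(u)=|\psi(1)-\psi(0)|=\min_\pm\mathrm{dist}(u_1\pm u_2,2\pi\mathbb Z)$, and suppose that $\Delta>0$. Concavity of the sine on $[0,\pi]$ gives
$$|\psi'|=\frac{|\cos u_1-\cos u_2|}{\sin\psi}\ge\frac\Delta2 .$$
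The functions $1\pm\cos\psi$ are affine and nonnegative on $[0,1]$, so their logarithmic derivatives are bounded by 3 on the support of $\chi$. Hence each derivative of $1/\psi'$ of fixed order is $\mathcal O(1/\Delta)$ there.

The frequencies in (9) are at least $n/2$, and the moduli of the coefficients have bounded sum. Repeated integration by parts therefore gives $\Phi=\mathcal O((n\Delta)^{-k})$ for every fixed $k$. In particular,
$$\Phi(u)=\mathcal O(L^{-9})\qquad\text{outside }\ \Gamma=\{u:\Delta(u)\le\epsilon\}. \tag{18}$$

*Step 3: reflection.* Put
$$f(\theta)=\sum\Phi(\theta_1\pm\alpha_1,\theta_2\pm\alpha_2),$$
summed over the four choices of signs. This function is even in each variable, and its frequencies satisfy $|k_1|+|k_2|\le n$. So $f\in\mathbb T_n^2$.

Let $u,u'$ be two of the four arguments. For $s=\pm1$, the difference $(u_1'+su_2')-(u_1+su_2)$ has the form $2t$ with $t\in\Sigma$. It is therefore at distance at least $2L/n$ from $2\pi\mathbb Z$.

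If both $u$ and $u'$ lie in $\Gamma$, they must consequently do so with opposite signs: $u_1+su_2$ and $u_1'-su_2'$ are within $\epsilon$ of $2\pi\mathbb Z$. Adding these, we find that $u_1$ is within $\epsilon$ of $\Sigma+2\pi\mathbb Z$. Then every $\psi(w)$ is within $2\epsilon$ of that set, and $|\Phi(u)|\le1/4$ by (15).

So either at most one argument lies in $\Gamma$, or each argument in $\Gamma$ contributes at most $1/4$. By (15) and (18), $|f|\le1+\mathcal O(L^{-3/2})$.

On the square $\max_i|\theta_i-\alpha_i|\le1/n$, the three arguments other than $\theta-\alpha$ lie outside $\Gamma$. The corresponding terms are $\mathcal O(L^{-9})$ there, and their third derivatives are $\mathcal O(n^3)$ by Bernstein's inequality. By the interpolation inequality for intermediate derivatives, they are negligible on this square.

Add to $f$ multiples of $1$, $H_{\alpha_1}(\theta_1)$ and $H_{\alpha_2}(\theta_2)$, with coefficients $\mathcal O(L^{-3})$, so that the value at $\alpha$ becomes 1 and the gradient vanishes there. By (17), the resulting $g$ satisfies (13) with $\lambda=1/2$. $\square$

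**Proposition 6** *If $d\ge2$ and $X=Z_1\times\dots\times Z_d$ is an $(n,m)$-mesh, then (4) holds, with $C$ independent of $d$.*

**Proof.** Again we may assume that $m$ is large. The set $Z_1\times Z_2$ is an $(n,m)$-mesh of the square. Its angles cut $[0,\pi]^2$ into rectangular cells, whose sides are $\mathcal O(1/n)$ by the proof of Proposition 5.

Let a cell $I$ have centre $\alpha$ and sides $2h\ell_1/n$ and $2h\ell_2/n$. If $L=L_2(\alpha)$ is large, Lemmas 5 and 6 give
$$\ell_1\ell_2\le\tfrac12(\ell_1^2+\ell_2^2)\le1+\mathcal O(h^2+L^{-3/2}).$$
Since $L_2$ varies by $\mathcal O(1)$ on $I$, it follows that
$$1\ge\Big(\frac{mn}\pi\Big)^2\int_I\big(1-Ch^2-C(1+L_2(\theta))^{-3/2}\big)\,d\theta .$$
With $C$ large enough this also holds for the other cells, where the integrand is negative.

The integral of $(1+L_2)^{-3/2}$ over $[0,\pi]^2$ is $\mathcal O(1/n)$. There are at most $(\mathrm{card}(Z_1)+1)(\mathrm{card}(Z_2)+1)$ cells, and $\mathrm{card}(Z_i)>n$. Summing over the cells gives
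$$\mathrm{card}(Z_1)\,\mathrm{card}(Z_2)\ge(mn)^2\Big(1-\frac C{m^2}-\frac Cn\Big).$$
If the right side is not positive, (4) is trivial. Otherwise, take the geometric mean of this inequality over all pairs of factors and use $\sqrt{1-x}\ge1-x$. $\square$

**Remark 3** The constants $A$ and $C$ are effective, but we have not computed them, and Proposition 4 is not proposed as a practical saving at low degree. For $d\ge2$ the lower bounds concern product grids only.

In summary, the Chebyshev grids of [9] are optimal among product grids up to a relative error $\mathcal O(n^{-1}\log n)$ in the number of nodes per axis, uniformly in $m$ and $d$. For $d=1$ this order is exact. For $d\ge2$ and $m\ge\sqrt n$ it drops to $\mathcal O(1/n)$ in geometric mean. We leave open whether $(mn-N(n,m))/\log n$ has a limit for fixed $m$, and whether a logarithmic saving exists for fixed $m$ when $d\ge2$.
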